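\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Distal goals and optimal acceleration in quasi-convex multicriteria optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
In this paper, we show that Nesterov's accelerated rate extends from convex to quasi-convex multicriteria problems, once each criterion can be satisfied on its own. Suppose that the criteria have $L$-Lipschitz gradients, that the initial level set has radius $R$, and that a minimizer of each criterion is known. We give a first-order method which finds a globally $\eps$-weak Pareto point with $\tO(R\sqrt{L/\eps})$ gradient evaluations per criterion, and an $\eps$-critical Pareto point with $\tO(\sqrt{LR/\eps})$ evaluations. Both points dominate the starting point. These bounds are independent of the dimension and of the number of criteria, and they are optimal up to logarithms even for convex problems. For pseudo-convex criteria with no known minimizers, the first problem has deterministic complexity of order $LR^2/\eps$. The method also minimizes a convex function under quasi-convex constraints at the accelerated rate, from any feasible start, and it yields a sequence converging to a Pareto optimal point.

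\section{Introduction}

Fliege and Svaiter \cite{FS} extended steepest descent to several criteria and proved that its accumulation points are critical Pareto points. Convergence of the whole sequence was obtained by Gra\~na Drummond and Svaiter \cite{GS} for convex problems, and by Bello Cruz et al.\ \cite{BLM} and Bento et al.\ \cite{BFO} for quasi-convex ones. Bento, Cruz Neto, Oliveira and Soubeyran \cite{BCOS} allowed relative errors in the quasi-convex case, and interpreted the method as a model of self regulation. They pointed out that quasi-convex criteria may have large flat regions, which are expensive to explore, and they argued that an agent benefits from combining distal and proximal goals. Under quasi-convexity alone, however, the limit is merely critical, it may be far from optimal in every criterion, and no rate is given.

Much more is known under convexity. For smooth convex criteria, steepest descent reaches accuracy $\eps$ in $O(1/\eps)$ steps (see Fliege et al.\ \cite{FVV}), and accelerated methods need $O(1/\sqrt\eps)$ steps (see Nesterov \cite[Section 2.3]{Nes} and Tanabe et al.\ \cite{TFY}). Without convexity, the bound in \cite{FVV} is $O(\eps^{-2})$, and it concerns criticality. The usual scalarizations do not carry acceleration over to the quasi-convex case: a weighted sum loses quasi-convexity, while a maximum loses smoothness. Applied to the maximum, the subgradient method takes $O(\eps^{-2})$ steps, provided that normals to the level sets are available (see Kiwiel \cite{Kiw}).

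In the present paper, we prove that \emph{reconciling smooth quasi-convex criteria costs no more, up to logarithms, than reconciling convex ones}. Suppose that, for each $i$, we know some point $y^i$ with $f_i(y^i)\le a_i$. We call it an anchor. If the inequalities $f_i\le a_i$ have a common solution within distance $R$ of the starting point, our method satisfies all of them within $\eps$ after $\tO(R\sqrt{L/\eps})$ evaluations of each gradient (Theorem~\ref{th:main}). No Slater point, error bound or regularity of the level sets is required, and the distance to the anchors enters only through a logarithm. Together with our lower bounds, this gives the following dimension-free deterministic complexities, as $\eps\to0$, of finding an $\eps$-weak Pareto point which dominates the starting point.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
criteria & without anchors & with anchors\\ \hline
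pseudo-convex & $\Theta(LR^2/\eps)$ & $\widetilde\Theta(R\sqrt{L/\eps})$\\
quasi-convex & no finite bound & $\widetilde\Theta(R\sqrt{L/\eps})$
\end{tabular}
\end{center}
To our knowledge, no accelerated rate was previously available for general smooth quasi-convex criteria or constraints.

The closest earlier work is that of Liu and Grimmer \cite{LG} and Samakhoana and Grimmer \cite{SG}, which builds on the radial methods of Renegar \cite{Ren}. These authors also use a separate reference point in each set. They work with gauges, so that their bounds depend on the radii of interior balls, and their accelerated rates require additional structure, such as smoothness, of the sets themselves. A level set of a smooth quasi-convex function may have corners and empty interior. We borrow from Nesterov et al.\ \cite{NGGD} and Hinder et al.\ \cite{HSS} the choice of momentum by a line search, and from Mart\'inez-Rubio \cite{MR} its combination with an inexact proximal step. Those papers treat quasar-convex functions, for which $\langle\nabla f(x),x-x^*\rangle$ is at least a fixed multiple of $f(x)-f(x^*)$. Quasi-convexity gives only the sign of this product. Our main step is to use the anchors to build a problem, in one more variable, where the missing margin is supplied by a linear term.

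The paper is arranged as follows. Section~\ref{sec:goal} describes the goal setting problem. In Section~\ref{sec:prob}, the multicriteria problem and the cost model are defined. In Section~\ref{sec:meth}, the method is stated and its cost is bounded. Section~\ref{sec:conv} contains the rates and a full convergence result, and Section~\ref{sec:low} contains the lower bounds. Finally, Section~\ref{sec:vr} returns to self regulation.

\section{The Goal Setting Problem}\label{sec:goal}

In this section, we explain the information given to the method.

In the model of \cite{BCOS}, the number $f_i(x)$ measures how far need $i$ is from being satisfied in situation $x$, and a distal goal is a vector of aspiration levels. An agent often knows how to meet each aspiration if all the others are disregarded. These one-sided solutions are the anchors. They may be remote and mutually incompatible, and the problem is to find one situation which meets all the aspirations.

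Anchors are commonly available in optimization. Many multicriteria procedures begin by minimizing each criterion separately, in order to compute the ideal vector (see Miettinen \cite{Mie}). In location problems and spatial models of choice, the preferred point of each participant is part of the data. In constrained minimization, a feasible starting point is an anchor for all the constraints.

\section{The Multicriteria Problem}\label{sec:prob}

In this section, we fix the notation, the measures of accuracy and the cost model.

Let $I:=\{1,\ldots,m\}$ and $\one:=(1,\ldots,1)\in\R^m$. We write $a\preceq b$ (resp.\ $a\prec b$) when $a_i\le b_i$ (resp.\ $a_i<b_i$) for all $i\in I$. The closed Euclidean ball of center $c$ and radius $R>0$ is $B(c,R)$.

Throughout the paper, $F=(f_1,\ldots,f_m):\R^n\to\R^m$ has \emph{quasi-convex} components, i.e., components with convex sublevel sets, and each $\nabla f_i$ is $L$-Lipschitz. Differentiation along the segment from $x$ to $z$ gives
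\begin{equation}\label{eq:qc}
f_i(z)\le f_i(x)\quad\Longrightarrow\quad\langle\nabla f_i(x),x-z\rangle\ge0.
\end{equation}
A differentiable real function $f$ is \emph{pseudo-convex} if $\langle\nabla f(x),z-x\rangle\ge0$ implies $f(z)\ge f(x)$. Such a function is quasi-convex.

A point $x$ is \emph{Pareto optimal} if no $z$ satisfies $F(z)\preceq F(x)$ and $F(z)\ne F(x)$. It is a \emph{weak Pareto point} if no $z$ satisfies $F(z)\prec F(x)$. We use the merit functions (cf.\ \cite{TFY})
\[
u_r(x):=\max_{z\in B(x,r)}\ \min_{i\in I}\big(f_i(x)-f_i(z)\big),\qquad u(x):=\sup_{r>0}u_r(x).
\]
The steepest descent direction of \cite{FS} is
\[
v(x):=\operatorname*{argmin}_{v\in\R^n}\Big\{\max_{i\in I}\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2\Big\}.
\]
The vector $-v(x)$ is a convex combination of the gradients, and $\max_i\langle\nabla f_i(x),v(x)\rangle=-\|v(x)\|^2$; see \cite{BCOS}. A step of length $r$ along $v(x)$ therefore shows that
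\begin{equation}\label{eq:vu}
\|v(x)\|\le u_r(x)/r+Lr/2.
\end{equation}
We call $x$ an \emph{$\eps$-weak Pareto point} if $u(x)\le\eps$, and an \emph{$\eps$-critical Pareto point} if $\|v(x)\|\le\eps$. The first notion is global: no point of $\R^n$ improves all criteria by more than $\eps$.

\begin{definition}
A vector $a\in\R^m$ is attainable in $Q\subset\R^n$ if $F(z)\preceq a$ for some $z\in Q$. Points $y^1,\ldots,y^m\in\R^n$ are anchors for $a$ if $f_i(y^i)\le a_i$ for each $i\in I$.
\end{definition}

A \emph{round} is one evaluation of $(f_i,\nabla f_i)$ for each $i\in I$, at points which may depend on $i$. Thus a round contains as many gradients as a Jacobian. We count rounds, and we do not count projections or the solution of the explicit convex subproblems (\ref{eq:sub}) below. The symbol $O$ hides absolute constants only. The symbol $\tO$ hides, in addition, at most the fourth power of a logarithm specified in each statement.

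\section{An Accelerated Inexact Method for Multicriteria Problems}\label{sec:meth}

In this section, we state a method for reaching a given aspiration vector.

Its data are a vector $a\in\R^m$, a tolerance $\eps>0$, a compact convex set $Q$ with $c\in Q\subset B(c,R)$, and points $y^1,\ldots,y^m\in B(c,D)$, where $D\ge R$. Put
\begin{equation}\label{eq:M}
M:=\max_{i\in I}\|\nabla f_i(c)\|+2LD,\qquad \ell:=\log(2+MD/\eps).
\end{equation}
Then $\|\nabla f_i\|\le M$ on $B(c,2D)$. We may assume that $LD^2\ge\eps$. Otherwise we replace $L$ by $\eps/D^2$, which changes $\ell$ and $1+R\sqrt{L/\eps}$ by bounded factors only.

Let $\Omega:=Q\times[0,D]$, a set of diameter at most $3D$. For $p=(x,s)$ write $s(p):=s$, and define
\[
g_0(p):=0,\qquad g_i(p):=f_i\Big(x+\frac sD\,(y^i-c)\Big)-a_i,\quad i\in I.
\]
At $(c,D)$ each criterion is evaluated at its own point $y^i$, whereas at $(x,0)$ all criteria are evaluated at $x$. Each $g_i$ is quasi-convex and has a $2L$-Lipschitz gradient. On $\Omega$ we have $\|\nabla g_i\|\le2M$ and $|\partial g_i/\partial s|\le M$. For $0<\lambda\le M$ and $w\in\Omega$, set
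\[
\Phi_\lambda(p):=\max_{0\le i\le m}g_i(p)+\lambda s(p),\qquad \Psi_w(p):=\Phi_\lambda(p)+2L\|p-w\|^2.
\]
Note that $\Phi_\lambda\ge0$ on $\Omega$. The function $\Psi_w$ is the maximum of the functions $\psi_i:=g_i+\lambda s+2L\|\cdot-w\|^2$, which are $2L$-strongly convex and have $6L$-Lipschitz gradients. Hence it has a unique minimizer $\bar p(w)$ on $\Omega$. With $E(w):=\Psi_w(\bar p(w))$,
\begin{equation}\label{eq:growth}
\Psi_w(p)\ge E(w)+L\|p-\bar p(w)\|^2,\qquad p\in\Omega.
\end{equation}

Fix $h\in(0,1]$, a power of $1/2$, and put $\delta:=LD^2h^2$.

\begin{lemma}\label{lem:prox}
For each $w\in\Omega$, a point $P(w)\in\Omega$ such that
\[
\Psi_w(P(w))\le E(w)+\delta,\qquad \|P(w)-\bar p(w)\|\le Dh,
\]
can be computed in $O(1+\log(MD/\delta))$ rounds.
\end{lemma}
\begin{proof}
Starting at $w$, repeat the steepest descent step for minimax problems (see \cite[Section 2.3]{Nes}):
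\begin{equation}\label{eq:sub}
p^+:=\operatorname*{argmin}_{p'\in\Omega}\Big\{\max_{0\le i\le m}\big(\psi_i(p)+\langle\nabla\psi_i(p),p'-p\rangle\big)+3L\|p'-p\|^2\Big\}.
\end{equation}
Each step takes one round. The expression in braces lies between $\Psi_w(p')$ and $\Psi_w(p')+2L\|p'-p\|^2$. Take $p'=p+(\bar p(w)-p)/4$. Convexity and (\ref{eq:growth}) give
\[
\Psi_w(p^+)-E(w)\le\Big(\frac34+\frac18\Big)\big(\Psi_w(p)-E(w)\big).
\]
The initial gap is at most $9MD$, because $\Phi_\lambda$ is $3M$-Lipschitz on $\Omega$. This proves the first inequality, and the second follows from (\ref{eq:growth}).
\end{proof}

The next lemma is the point at which quasi-convexity enters. The criteria contribute only a sign, and the term $\lambda s$ provides the margin.

\begin{lemma}\label{lem:margin}
Suppose that $z\in Q$ and $F(z)\preceq a$, and put $\hat z:=(z,0)$. For $w\in\Omega$, the vector $d:=4L(w-P(w))$ satisfies
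\[
\langle d,w-\hat z\rangle\ge\lambda s(P(w))-7MDh.
\]
\end{lemma}
\begin{proof}
Write $\bar p=\bar p(w)$ and $\bar d=4L(w-\bar p)$. The optimality condition for the convex function $\Psi_w$ on $\Omega$ reads
\[
\bar d=\sum_{i=0}^m\theta_i\nabla g_i(\bar p)+\lambda\nabla s+\nu.
\]
Here $\nu$ is normal to $\Omega$ at $\bar p$, and the weights $\theta_i\ge0$ vanish unless $g_i(\bar p)=\max_jg_j(\bar p)$. For such an index, $g_i(\hat z)\le0\le g_i(\bar p)$. Thus (\ref{eq:qc}), applied to $g_i$, gives $\langle\nabla g_i(\bar p),\bar p-\hat z\rangle\ge0$. Since also $\langle\nu,\bar p-\hat z\rangle\ge0$ and $\langle\bar d,w-\bar p\rangle\ge0$, we obtain
\[
\langle\bar d,w-\hat z\rangle\ge\lambda s(\bar p).
\]
By Lemma~\ref{lem:prox}, replacing $\bar p$ with $P(w)$ changes the left side by at most $12LD^2h\le6MDh$, and the right side by at most $MDh$.
\end{proof}

The following line search is an inexact proximal version of those in \cite{NGGD,HSS,MR}.

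\begin{lemma}\label{lem:line}
Given $p,\zeta\in\Omega$, at most $2+\log_2(1/h)$ evaluations of $P$ yield a point $w$ of the segment $[p,\zeta]$ such that, with $d:=4L(w-P(w))$, the following hold:
\begin{itemize}
\item[i)] $\Phi_\lambda(P(w))+\|d\|^2/(8L)\le\Phi_\lambda(p)+\delta$;
\item[ii)] $\langle d,\zeta-w\rangle\ge-10MDh$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $w_t:=p+t(\zeta-p)$. Call $t\in[0,1]$ acceptable if $\Psi_{w_t}(P(w_t))\le\Phi_\lambda(p)+\delta$. This is exactly item $i$ for $w=w_t$. The value $0$ is acceptable, because $E(p)\le\Phi_\lambda(p)$. If $1$ is acceptable, take $w=\zeta$.

Otherwise, bisection finds an acceptable $t$ such that $t+h$ is not acceptable. Take $w=w_t$. Then
\begin{align*}
\Phi_\lambda(p)<E(w_{t+h})&\le\Psi_{w_{t+h}}(P(w))\\
&=\Psi_w(P(w))+h\langle d,\zeta-p\rangle+2Lh^2\|\zeta-p\|^2\\
&\le\Phi_\lambda(p)+h\langle d,\zeta-p\rangle+19LD^2h^2.
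\end{align*}
So $\langle d,\zeta-p\rangle\ge-10MDh$. Item $ii$ follows, since $\zeta-w=(1-t)(\zeta-p)$.
\end{proof}

Let $J$ be the least positive integer with $2^J\eps\ge(J+2)MD$. Define
\[
\eta:=\frac{\eps}{J+2},\qquad K:=\Big\lceil2J+4(J+2)R\sqrt{L/\eps}\,\Big\rceil,\qquad\gamma:=\frac{R}{\sqrt{8L\eps}},
\]
and let $h$ be the largest power of $1/2$ not exceeding $\eta/(68KMD)$. Then
\begin{equation}\label{eq:par}
2^{-J}MD\le\eta,\qquad17MDh\le\eta/4,\qquad K\delta\le\eta.
\end{equation}

\begin{method}[Accelerated distal-proximal method]\label{meth}
\hfill

\medskip\noindent
{\sc Initialization.} Set $p^0:=(c,D)$, $\zeta^0:=(c,0)$, $\lambda_0:=2^{-J}M$ and $k:=0$.\\
{\sc Stop criterion.} If $\lambda_k=M$ or $k=K$, write $p^k=(x,s)$ and return $x$.\\
{\sc Iterative Step.} Apply Lemma~\ref{lem:line} to $p^k$ and $\zeta^k$, with $\lambda=\lambda_k$, to obtain $w^k$. Set
\[
p^{k+1}:=P(w^k),\qquad d^k:=4L(w^k-p^{k+1}),\qquad\zeta^{k+1}:=\operatorname{proj}_{Q\times\{0\}}(\zeta^k-\gamma d^k),
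\]
\[
\lambda_{k+1}:=\begin{cases}2\lambda_k&\text{if }\lambda_ks(p^{k+1})<\eta,\\ \lambda_k&\text{otherwise.}\end{cases}
\]
Increase $k$ by one and go back to the {\sc Stop criterion}.
\end{method}

\begin{proposition}\label{prop:cost}
For all data, Method~\ref{meth} is well-defined and returns a point of $Q$ after $O\big((1+R\sqrt{L/\eps})\,\ell^3\big)$ rounds.
\end{proposition}
\begin{proof}
We always have $\lambda_k\le M$ and $p^k,\zeta^k\in\Omega$, so Lemmas~\ref{lem:prox} and \ref{lem:line} apply. Moreover, $J=O(\ell)$ and $K=O((1+R\sqrt{L/\eps})\ell)$. Since $LR^2\le MD$, we get $\log(1/h)=O(\ell)$. Since $\delta\ge\eps h^2$, we get $\log(MD/\delta)=O(\ell)$. Hence each iteration takes $O(\ell^2)$ rounds.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section, we first prove that the method reaches every attainable aspiration for which it has anchors. We then derive rates for Pareto points, a full convergence result, and versions without anchors. A run of Method~\ref{meth} is said to \emph{succeed} if its output satisfies $F(x)\preceq a+\eps\one$. Success can be checked in one round.

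\subsection{Reaching a Distal Goal}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Suppose that $a$ is attainable in $Q$ and that $y^1,\ldots,y^m$ are anchors for $a$. Then Method~\ref{meth} returns $x\in Q$ with $F(x)\preceq a+\eps\one$ after
\[
O\Big(\big(1+R\sqrt{L/\eps}\,\big)\log^3(2+MD/\eps)\Big)
\]
rounds.
\end{theorem}
\begin{proof}
The cost is given by Proposition~\ref{prop:cost}. Since the $y^i$ are anchors, $\Phi_{\lambda_0}(p^0)=\lambda_0D\le\eta$. The parameter $\lambda$ is doubled at most $J$ times, and each doubling raises $\Phi_\lambda$ at the new iterate by less than $\eta$. Adding the inequalities in item $i$ of Lemma~\ref{lem:line} and using (\ref{eq:par}), we obtain, for every $k$ up to termination,
\begin{equation}\label{eq:budget}
\Phi_{\lambda_k}(p^k)+\frac1{8L}\sum_{j<k}\|d^j\|^2\le\eta+J\eta+K\delta\le\eps.
\end{equation}
If the method stops with $\lambda_k=M$ and $p^k=(x,s)$, then
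\[
f_i(x)-a_i=g_i(x,0)\le g_i(x,s)+Ms\le\Phi_M(p^k)\le\eps,\qquad i\in I,
\]
as required.

Assume, by contradiction, that it performs $K$ iterations with fewer than $J$ doublings. Take $z\in Q$ with $F(z)\preceq a$ and put $\hat z=(z,0)$. Lemma~\ref{lem:margin}, item $ii$ of Lemma~\ref{lem:line} and (\ref{eq:par}) give
\[
\langle d^k,\zeta^k-\hat z\rangle\ge\lambda_ks(p^{k+1})-\eta/4.
\]
The number $\lambda_ks(p^{k+1})$ is nonnegative, and it is at least $\eta$ when no doubling occurs. Therefore,
\begin{equation}\label{eq:low}
\sum_{k<K}\langle d^k,\zeta^k-\hat z\rangle\ge\Big(\frac{3K}4-J\Big)\eta\ge3R\sqrt{L\eps}.
\end{equation}
On the other hand, the projection is nonexpansive and fixes $\hat z$, so
\[
\|\zeta^{k+1}-\hat z\|^2\le\|\zeta^k-\hat z\|^2-2\gamma\langle d^k,\zeta^k-\hat z\rangle+\gamma^2\|d^k\|^2.
\]
Here $\|\zeta^0-\hat z\|\le R$. Also, $\sum_{k<K}\|d^k\|^2\le8L\eps$ by (\ref{eq:budget}), since $\Phi_\lambda\ge0$. Summing, we get
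\[
\sum_{k<K}\langle d^k,\zeta^k-\hat z\rangle\le\frac{R^2}{2\gamma}+4\gamma L\eps=R\sqrt{8L\eps},
\]
which contradicts (\ref{eq:low}).
\end{proof}

\begin{remark}
The anchors need not belong to $Q$. The theorem is therefore informative even for $m=1$: if an unconstrained minimizer of a smooth quasi-convex function is known, any value attainable in $Q$ can be approached there at the accelerated rate.
\end{remark}

A first consequence concerns quasi-convex constraints, as in Arrow and Enthoven \cite{AE}. It requires no constraint qualification.

\begin{corollary}\label{cor:con}
Let $f_1$ be convex, and suppose that
\[
f^*:=\min\{f_1(x):f_i(x)\le0,\ i=2,\ldots,m\}
\]
is attained within distance $R$ of a given feasible point $c$. Then a point $x$ with $f_1(x)\le f^*+\eps$ and $f_i(x)\le\eps$, $i\ge2$, can be found in $\tO(1+R\sqrt{L/\eps})$ rounds. The logarithm is that of (\ref{eq:M}), with $D=R$.
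\end{corollary}
\begin{proof}
Let $Q=B(c,R)$. In $O(1+R\sqrt{L/\eps})$ steps, the accelerated projected gradient method \cite[Section 2.2]{Nes} finds $y^1\in Q$ with $f_1(y^1)\le\min_Qf_1+\eps/3\le f^*+\eps/3$. Put $y^i:=c$ for $i\ge2$. By Theorem~\ref{th:main}, the run with $a=(t,0,\ldots,0)$ and tolerance $\eps/3$ succeeds whenever $t\ge f^*+\eps/3$.

Consider the values $t=f_1(c)-j\eps/3$, $j=0,1,\ldots$. For $j=0$ we count $c$ as a successful output, and every run with $t<f_1(c)-MR-\eps$ fails. Thus bisection finds, in $O(\ell)$ runs, a success at some $t$ and a failure at $t-\eps/3$. Then $t<f^*+2\eps/3$, and the successful output is the required point.
\end{proof}

\subsection{Rates for Weak and Critical Pareto Points}

Fix a starting point $x^0$ and let $\LL:=\{x:F(x)\preceq F(x^0)\}$.

\medskip\noindent
{\bf Assumption 1.} $\LL\subset B(x^0,R)$.

\medskip\noindent
{\bf Assumption 2.} Points $y^i\in B(x^0,D_0)$, with $D_0\ge R$, are given such that $f_i(y^i)\le\min_{\LL}f_i$ for $i\in I$. For instance, $y^i$ may be a minimizer of $f_i$.

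\medskip
Put $M_0:=\max_i\|\nabla f_i(x^0)\|+LD_0$. If $a\preceq F(x^0)$ is attainable in $\R^n$, then every point attaining it lies in $\LL$, and the $y^i$ are anchors for $a$.

For $x\in\LL$, $0<r\le2R$ and $0<\beta\le\tau$, define $T(x,r,\tau,\beta)$ as follows. Run Method~\ref{meth} with $c=x$, $Q=B(x,r)$, $D=2D_0$, $a=F(x)-\tau\one$ and tolerance $\beta$, using $r$ in place of $R$. Let $T(x,r,\tau,\beta)$ be the output if the run succeeds, and $x$ otherwise. In this run $M\le5M_0$. By Theorem~\ref{th:main}, the point $x^+:=T(x,r,\tau,\beta)\in B(x,r)$ satisfies
\begin{equation}\label{eq:alt}
\text{either}\quad F(x^+)\preceq F(x)-(\tau-\beta)\one,\qquad\text{or}\quad x^+=x\ \text{ and }\ u_r(x)<\tau.
\end{equation}
In particular, a step of $T$ never worsens any criterion.

\begin{theorem}\label{th:rates}
Under Assumptions 1 and 2, the following statements hold:
\begin{itemize}
\item[i)] a point $x$ with $F(x)\preceq F(x^0)$ and $u(x)\le\eps$ can be found in $\tO(1+R\sqrt{L/\eps})$ rounds, the logarithm being $\log(2+M_0D_0/\eps)$;
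\item[ii)] a point $x$ with $F(x)\preceq F(x^0)$ and $\|v(x)\|\le\eps$ can be found in $\tO(1+\sqrt{LR/\eps})$ rounds, the logarithm being $\log(2+M_0D_0/(\eps R))$.
\end{itemize}
\end{theorem}
\begin{proof}
On $\LL$ we have $u=u_{2R}$, and $u(x^0)\le M_0R$. Define
\begin{equation}\label{eq:outer}
U_k:=(2/3)^kM_0R,\qquad x^{k+1}:=T\big(x^k,\,2R,\,2U_k/3,\,U_k/3\big).
\end{equation}
Suppose that $u(x^k)\le U_k$. In the first case of (\ref{eq:alt}), $u(x^{k+1})\le u(x^k)-U_k/3\le U_{k+1}$. In the second case, $u(x^{k+1})<U_{k+1}$. So $u(x^k)\le U_k$ for all $k$. We stop as soon as $U_k\le\eps$. The number of steps is logarithmic, and the quantities $R\sqrt{L/U_k}$ in their costs grow geometrically. This proves item $i$.

For item $ii$ we confine the search to shrinking balls, in the spirit of the trapping argument of Bubeck and Mikulincer \cite{BM}. Use item $i$ to find $\xi^0\in\LL$ with $u(\xi^0)\le\eps R/4$. Set
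\[
r_j:=2^{-j}R,\qquad\beta_j:=\frac{\eps}{16}\Big(\frac34\Big)^j,\qquad\alpha_0:=\frac\eps4,\qquad\alpha_{j+1}:=\alpha_j+\beta_j,
\]
so that $\beta_j\le\alpha_j\le\eps/2$, and let
\[
\xi^{j+1}:=T\big(\xi^j,\,r_{j+1},\,\alpha_jr_{j+1},\,\beta_jr_{j+1}\big).
\]
We claim that $u_{r_j}(\xi^j)\le\alpha_jr_j$. This holds for $j=0$, and it passes from $j$ to $j+1$ in the second case of (\ref{eq:alt}). In the first case, $B(\xi^{j+1},r_{j+1})\subset B(\xi^j,r_j)$, whence
\[
u_{r_{j+1}}(\xi^{j+1})\le u_{r_j}(\xi^j)-(\alpha_j-\beta_j)r_{j+1}\le\alpha_{j+1}r_{j+1}.
\]
The claim follows. At the first $j$ with $r_j\le\eps/L$, inequality (\ref{eq:vu}) gives $\|v(\xi^j)\|\le\eps$.

Every step performed has $2^j<LR/\eps\le M_0D_0/(\eps R)$. Hence the number of steps, and the logarithm in the cost of each, are bounded by a multiple of the stated logarithm. Finally, the quantities
\[
r_{j+1}\sqrt{\frac{L}{\beta_jr_{j+1}}}=\sqrt{\frac{8LR}\eps}\,\Big(\frac23\Big)^{j/2}
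\]
have sum $O(\sqrt{LR/\eps})$, and the proof is complete.
\end{proof}

\subsection{Full Convergence}

A weak Pareto point may still be improvable in some criteria at no cost to the others. By revising the aspirations one at a time, we obtain a Pareto optimal limit. This solves the problem posed in \cite{BCOS} in its original, stronger sense, under the present assumptions.

\begin{theorem}\label{th:full}
Suppose that Assumptions 1 and 2 hold and that $x^0$ is not a weak Pareto point. Then one can compute, with finitely many runs of Method~\ref{meth} per term, a sequence $\{z^k\}$ which converges to a Pareto optimal point $x^*$ with $F(x^*)\preceq F(x^0)$.
\end{theorem}
\begin{proof}
Since $u(x^0)>0$, the iteration (\ref{eq:outer}) eventually gives a point $x$ with $F(x)\prec a^0:=F(x^0)$. All the runs below have $c=x^0$.

At stage $k\ge1$ we hold a point $x$ with $F(x)\prec a^{k-1}\preceq a^0$. Let $i\in I$ be congruent to $k$ modulo $m$, and let $\one_i$ be the $i$th coordinate vector of $\R^m$. Choose an integer $N>4kM_0R$, and then $\beta\in(0,1/(4k)]$ such that $F(x)+(2N+1)\beta\one\preceq a^{k-1}$. Run Method~\ref{meth} on $Q=B(x^0,R)$ with tolerance $\beta$ and aspiration
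\[
F(x)+\beta\one-\one_i/k.
\]
If the run succeeds, replace $x$ with its output and repeat. A success lowers $f_i$ by at least $1/(2k)$ and raises no criterion by more than $2\beta$. Since $f_i$ varies by at most $2M_0R$ on $Q$, there are fewer than $N$ successes. At the first failure, set $a^k:=F(x)+\beta\one$. Then $F(x)\prec a^k\preceq a^{k-1}$ and, by Theorem~\ref{th:main},
\begin{equation}\label{eq:unatt}
a^k-\one_i/k\quad\text{is not attainable in }\R^n.
\end{equation}

The sets $\{x:F(x)\preceq a^k\}$ are nonempty, compact, convex and nested. So their intersection $S$ is nonempty, compact and convex. Every $\bar x\in S$ is Pareto optimal. Indeed, if $F(z)\preceq F(\bar x)$ and $f_i(z)<f_i(\bar x)$, then $z$ contradicts (\ref{eq:unatt}) for all large $k$ congruent to $i$.

Let $x^*$ be the projection of $x^0$ onto $S$. At the end of stage $k$, run Method~\ref{meth} with aspiration $a^k$ and tolerance $1/k$ on the balls $B(x^0,jR/k)$, $j=1,\ldots,k$. Let $z^k$ be the first successful output. The run succeeds whenever the ball contains $x^*$, so $z^k$ exists and
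\[
F(z^k)\preceq a^k+\one/k,\qquad\|z^k-x^0\|\le\|x^*-x^0\|+R/k.
\]
Thus every accumulation point of the bounded sequence $\{z^k\}$ lies in $S$ and is at least as close to $x^0$ as $x^*$ is. It therefore equals $x^*$.
\end{proof}

\subsection{Pseudo-convex Criteria without Anchors}

When each criterion is pseudo-convex, approximate anchors can be computed by normalized gradient descent. The next lemma adapts the standard analysis (see Hazan et al.\ \cite{HLS}) to a comparison point which need not be stationary.

\begin{lemma}\label{lem:ngd}
Let $f$ be pseudo-convex with $L$-Lipschitz gradient. A point $y\in B(c,4R)$ with $f(y)\le\min_{B(c,R)}f+\eps$ can be found with $O(1+LR^2/\eps)$ evaluations.
\end{lemma}
\begin{proof}
Let $z$ minimize $f$ on $B(c,R)$ and put $r:=\min\{R,\sqrt{2\eps/L}\}$. Call $y$ good if $f(y)\le f(z)+\eps$. By the quadratic upper bound for $f$ at $z$, the ball with center $z-\nabla f(z)/L$ and radius $(\|\nabla f(z)\|^2/L^2+r^2)^{1/2}$ consists of good points. It contains $z$ and has radius at least $r$. Hence it contains a ball $B(z',r)$ with $\|z'-z\|\le r$.

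Starting at $c$, iterate $y^+:=y-r\nu$, where $\nu:=\nabla f(y)/\|\nabla f(y)\|$, and stop if the gradient vanishes. If $y$ is not good, then $\nabla f(y)\ne0$, and (\ref{eq:qc}) applied to $z'+r\nu$ gives $\langle\nu,y-z'\rangle\ge r$. In that case,
\[
\|y^+-z'\|^2\le\|y-z'\|^2-r^2.
\]
So a good point appears within $(1+R/r)^2$ steps, and the first one lies in $B(c,4R)$. After that many steps, return the best iterate in this ball.
\end{proof}

\begin{theorem}\label{th:pseudo}
Suppose that each $f_i$ is pseudo-convex. Then the conclusions of Theorems~\ref{th:main}, \ref{th:rates} and \ref{th:full} can be obtained without anchors or Assumption 2, with $D=D_0=R$ in the logarithms. The additional cost is $O(LR^2/\eps)$ rounds in Theorem~\ref{th:main} and in item $i$ of Theorem~\ref{th:rates}, and $O(LR/\eps)$ rounds in item $ii$.
\end{theorem}
\begin{proof}
Consider a run with aspiration $a$, tolerance $\beta$ and $Q\subset B(c,r)$. First apply Lemma~\ref{lem:ngd} to each $f_i$, with radius $r$ and accuracy $\beta/2$. If $a$ is attainable in $Q$, this gives anchors for $a+(\beta/2)\one$ in $B(c,4r)$. Then run Method~\ref{meth} with that aspiration and tolerance $\beta/2$. The guarantee of Theorem~\ref{th:main} is retained, at an extra cost of $O(1+Lr^2/\beta)$ rounds.

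The other two theorems use only this guarantee. In the proof of Theorem~\ref{th:rates}, the terms $LR^2/U_k$ and $Lr_{j+1}/\beta_j=8(LR/\eps)(2/3)^j$ form geometric progressions, and they sum to the stated bounds.
\end{proof}

\section{Lower Bounds}\label{sec:low}

In this section, we show that the accelerated rates are optimal and that the anchors are necessary for them. We use a resisting oracle with local smoothing, following Guzm\'an and Nemirovski \cite{GN}.

\begin{theorem}\label{th:low}
Let $L,R>0$, $m\ge2$, $N\ge1$ and $n>(m+1)N$. Consider a deterministic method which starts at $x^0=0$ and returns a point $x$ after fewer than $N$ rounds. In each case below, there are an $F$ with $L$-Lipschitz gradients satisfying Assumption 1 and a vector $a$, attainable in $B(0,R)$ and known to the method, such that
\[
\max_{i\in I}\big(f_i(x)-a_i\big)\ge\kappa LR^2,\qquad\text{and}\qquad u(x)\ge\kappa LR^2\ \text{ if }x\in\LL.
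\]
\begin{itemize}
\item[i)] The criteria are convex, a minimizer of each is given in $B(0,2R)$, and $\kappa=1/(288N^2)$. In this case, also $\|v(x)\|\ge\kappa LR$ if $x\in\LL$.
\item[ii)] The criteria are pseudo-convex, no anchors are given, and $\kappa=1/(100N)$.
\item[iii)] The criteria are quasi-convex, no anchors are given, and $\kappa=1/32$.
\end{itemize}
\end{theorem}
\begin{proof}
By rescaling, it suffices to treat one pair $(L,R)$ in each case. Items $i$ and $ii$ share the following construction.

Take orthonormal vectors $e_1,\ldots,e_N$, numbers $0<b_1<\cdots<b_{N+1}$ and $\rho>b_1$. Take a nonincreasing function $\chi:\R\to\R$, with bounded and $\frac12$-Lipschitz derivative, such that
\begin{equation}\label{eq:chi}
\tau\le|\chi'(\tau)|+b_k\quad\Longrightarrow\quad\tau\le b_{k+1},\qquad k=1,\ldots,N.
\end{equation}
Define
\[
t_k(y):=\min\Big\{\rho-\|y\|,\ \min_{j\le k}\big(\langle e_j,y\rangle+b_j\big)\Big\},\qquad
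q_k(x):=\min_y\Big\{\chi(t_k(y))+\tfrac12\|y-x\|^2\Big\},
\]
and put $t:=t_N$, $q:=q_N$. The function $t_k$ is an infimum of affine functions with slopes of norm at most $1$. Hence $H:=\chi\circ t_k+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex, and its conjugate $H^*$ is convex with $2$-Lipschitz gradient. It follows that $q_k=\frac12\|\cdot\|^2-H^*$ has a $1$-Lipschitz gradient. The minimizer $y$ in the definition of $q_k(x)$ is unique, and
\begin{equation}\label{eq:gradq}
\nabla q_k(x)=x-y=\chi'(t_k(y))\,\omega
\end{equation}
for some supergradient $\omega$ of $t_k$ at $y$.

Suppose that $\langle e_j,x\rangle=0$ for all $j\ge k$. The vector $\omega$ is a convex combination of $e_1,\ldots,e_k$ and, if $y\ne0$, of $-y/\|y\|$. Thus (\ref{eq:gradq}) gives $\langle e_j,y\rangle=0$ for $j>k$. It also gives $t_k(y)\le|\chi'(t_k(y))|+b_k$, so $t_k(y)\le b_{k+1}$ by (\ref{eq:chi}). Therefore $t(y)=t_k(y)$. Since $\chi\circ t\ge\chi\circ t_k$ everywhere, $y$ is also the minimizer for $q(x)$, and
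\begin{equation}\label{eq:chain}
q(x)=q_k(x)\ge\chi(b_{k+1}),\qquad\nabla q(x)=\nabla q_k(x).
\end{equation}

Regard the output as a query made in round $N$. In round $k$, choose $e_k$ orthogonal to $e_1,\ldots,e_{k-1}$ and to all queries made up to and including that round, and answer with $q_k$. Dimension $(m+1)N$ is enough for this. By (\ref{eq:chain}), all answers agree with the final function $q$, and the output satisfies $q(x)\ge\chi(b_{N+1})$. The numbers $q(0)$ and $\min q$ do not depend on the choice of the $e_j$, so they may be disclosed in advance.

\smallskip
\emph{Item i.} Take $\chi(\tau)=-\tau$, $b_j=j$ and $\rho=6N^{3/2}$. Then $q$ is convex and $1$-Lipschitz, $q(0)\le-1$, and $q(x)\ge\|x\|-\rho-\frac12$. Evaluation at $3N\sum_je_j$ shows that $\min q\le-3N$. So the output has $q(x)-\min q\ge N$.

Let $\psi$ be the convex function which equals the identity on $[-2\rho,\infty)$, is constant on $(-\infty,-2\rho-2]$, and has $\frac12$-Lipschitz derivative. With one additional variable $w\in\R$, put
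\[
f_1(x,w):=\psi\big(q(x)-q(0)+w\big),\qquad f_2(x,w):=\psi\big(q(x)-q(0)-w\big),
\]
and $f_i:=f_2$ for $i>2$. These functions are convex with $2$-Lipschitz gradients. They are minimized at $(0,\mp(2\rho+2))$, points which reveal nothing about the $e_j$.

The level set is $\LL=\{(x,w):|w|\le q(0)-q(x)\}$. On it we have $\|x\|\le\rho$ and $|w|\le\rho$, and both arguments of $\psi$ are at least $-2\rho$. Take $L=2$ and $R=2\rho$, so that $\kappa LR^2=N$. Let $x^*$ minimize $q$, and set $a:=F(x^*,0)$. At the output $(x,w)$,
\[
\max_i\big(f_i(x,w)-a_i\big)\ge q(x)-\min q\ge N.
\]
If $(x,w)\in\LL$, comparison with $(x^*,w)$ gives $u(x,w)\ge N$. Moreover, the $x$-part of every gradient is then $\nabla q(x)$, and convexity gives
\[
\|v(x,w)\|\ge\|\nabla q(x)\|\ge N/\|x-x^*\|\ge N/R=\kappa LR.
\]

\smallskip
\emph{Item ii.} Take $b_j=4^{j-N-1}$, $\rho=8\sqrt N$ and
\[
\chi'(\tau)=-\tfrac12\min\{\tau_++b_1,\,(4-\tau)_+\}.
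\]
Condition (\ref{eq:chi}) holds, since its hypothesis implies $\tau\le b_1+2b_k$. Evaluation at $4\sum_je_j$ gives $\min q=\chi(4)$, while the output has $q(x)\ge\chi(1)\ge\chi(4)+1$. If $q(x)\le q(0)$, then the minimizer $y$ satisfies $t(y)\ge b_1$, so $\|y\|\le\rho$ and $\|x\|\le\rho+2\le10\sqrt N$. We take all $f_i=q$, $a=\chi(4)\one$, $L=1$ and $R=10\sqrt N$.

It remains to check that $q$ is pseudo-convex. Let $x,y,\omega$ be as in (\ref{eq:gradq}), with $k=N$. If $\chi'(t(y))=0$, then $x$ minimizes $q$. Otherwise, $\langle\nabla q(x),x'-x\rangle\ge0$ means that $\langle\omega,x'-x\rangle\le0$. Then, for every vector $d$,
\[
\chi(t(x'+d))+\tfrac12\|d\|^2\ge\chi\big(t(y)+\langle\omega,x+d-y\rangle\big)+\tfrac12\|d\|^2.
\]
The right side is convex in $d$. By (\ref{eq:gradq}), it is stationary at $d=y-x$, where its value is $q(x)$. Hence $q(x')\ge q(x)$.

\smallskip
\emph{Item iii.} For a unit vector $e$, let all criteria equal
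\[
f(x):=\tfrac12(\|x\|-2)_+^2-\tfrac18\big(1-\|x-e\|^2\big)_+^2.
\]
The gradient of $f$ is $1$-Lipschitz, its nonempty sublevel sets are balls, $\LL=B(0,2)$ and $\min f=-1/8$. At points orthogonal to $e$, the second term and its gradient vanish. Answer all queries with the first term, and then choose $e$ orthogonal to the queries and to the output. The output has $f(x)\ge0$, and the conclusion follows with $a=-\one/8$, $L=1$ and $R=2$.
\end{proof}

\section{Variational Rationality: The Value of a Distal Goal}\label{sec:vr}

In this section, we read the results in the language of \cite{BCOS}.

The agent of Method~\ref{meth} initially evaluates each need in a different imagined situation, in which that need is satisfied. The variable $s$ measures how far apart these situations are allowed to be, and $\lambda s$ is the tension which their separation creates. Proximal steps reduce the sum of this tension and the worst unsatisfied aspiration, up to a small error. When the tension falls below $\eta$, the agent restores it by doubling $\lambda$. This alternation resembles the principle of tension reduction and tension production recalled in \cite{BCOS}. By (\ref{eq:budget}), the sacrifice in any aspiration never exceeds $\eps$.

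Theorems~\ref{th:main} and \ref{th:low} quantify the benefit of such distal information. Without it, no dimension-free bound on exploration guarantees escape from a flat region. With it, flat regions cost at most logarithmic factors over the convex case.

\section{Final Remarks}

We have shown that a smooth quasi-convex multicriteria problem reduces to its single-criterion problems, at an additional cost equal, up to logarithms, to that of a convex problem. The resulting accelerated rates are optimal up to logarithms among deterministic methods, and so is the rate $LR^2/\eps$ for weak Pareto points of pseudo-convex problems without anchors.

We have not optimized the powers of the logarithms, and we do not prove optimality of the bound $O(LR/\eps)$ in Theorem~\ref{th:pseudo}. The accepted points in Theorem~\ref{th:rates} never worsen a criterion, but the points explored between them may do so. Finally, Theorem~\ref{th:full} comes with no rate. It would be interesting to know whether Pareto optimality, and not only weak optimality, can be approached at the accelerated rate.

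\begin{thebibliography}{99}

\bibitem{AE} K. J. Arrow, A. C. Enthoven, Quasi-concave programming, Econometrica 29 (1961) 779--800.

\bibitem{BLM} J. Y. Bello Cruz, L. R. Lucambio P\'erez, J. G. Melo, Convergence of the projected gradient method for quasiconvex multiobjective optimization, Nonlinear Anal. 74 (2011) 5268--5273.

\bibitem{BCOS} G. C. Bento, J. X. Cruz Neto, P. R. Oliveira, A. Soubeyran, The self regulation problem as an inexact steepest descent method for multicriteria optimization, arXiv:1207.0775 (2012).

\bibitem{BFO} G. C. Bento, O. P. Ferreira, P. R. Oliveira, Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds, J. Optim. Theory Appl. 154 (2012) 88--107.

\bibitem{BM} S. Bubeck, D. Mikulincer, How to trap a gradient flow, Conference on Learning Theory, 2020.

\bibitem{FS} J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000) 479--494.

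\bibitem{FVV} J. Fliege, A. I. F. Vaz, L. N. Vicente, Complexity of gradient descent for multiobjective optimization, Optim. Methods Softw. 34 (2019) 949--959.

\bibitem{GS} L. M. Gra\~na Drummond, B. F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. 175 (2005) 395--414.

\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1--14.

\bibitem{HLS} E. Hazan, K. Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, Advances in Neural Information Processing Systems 28, 2015.

\bibitem{HSS} O. Hinder, A. Sidford, N. S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, Conference on Learning Theory, 2020; arXiv:1906.11985.

\bibitem{Kiw} K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1--25.

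\bibitem{LG} N. Liu, B. Grimmer, Gauges and accelerated optimization over smooth and/or strongly convex sets, arXiv preprint (2023).

\bibitem{MR} D. Mart\'inez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943 (2025).

\bibitem{Mie} K. Miettinen, Nonlinear Multiobjective Optimization, Kluwer, Boston, 1999.

\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

\bibitem{NGGD} Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, Optim. Methods Softw. 36 (2021) 773--810.

\bibitem{Ren} J. Renegar, ``Efficient'' subgradient methods for general convex optimization, SIAM J. Optim. 26 (2016) 2649--2676.

\bibitem{SG} T. Samakhoana, B. Grimmer, Scalable projection-free optimization methods via multiradial duality theory, arXiv preprint (2024).

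\bibitem{TFY} H. Tanabe, E. H. Fukuda, N. Yamashita, An accelerated proximal gradient method for multiobjective optimization, Comput. Optim. Appl. 86 (2023) 421--455.

\end{thebibliography}

\end{document}
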